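# Frozen vs Learned Targets: Sharp Limits of Latent Space Prediction for Self-Supervised Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

When irrelevant features are strong, joint-embedding needs much less noise-aligned augmentation than reconstruction. We ask how much of this gap closes if the raw input is replaced by a frozen feature map as the prediction target. We optimize over all such maps, allowing them to depend on everything about the data except its principal directions. For linear encoders we find an exact trade-off. Explicit polynomial targets divide the alignment requirement by factors that approach $9,25,49,\dots$ as the noise grows, until it meets that of joint-embedding. Each step shrinks the loss margin in favor of the important features by a factor of the dimension $d$, and no target does better. For nonlinear encoders even this improvement disappears: the threshold of raw reconstruction is optimal among all frozen targets. The barrier extends to every teacher fitted on $o(d)$ examples, unless its target is almost entirely unpredictable, and a teacher fitted on $n\gg d$ examples removes it.

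## 1 Introduction

Self-supervised learning (SSL) relies on augmentations to tell a model what to ignore. Van Assel et al. [1] quantified this for linear models through a parameter $\alpha$, the strength of the augmentation along the irrelevant features. Joint-embedding recovers the important features when $\alpha>\alpha_{\rm JE}$, and reconstruction does so when $\alpha>\alpha_{\rm RC}$. As the noise variance grows, the first threshold stays bounded and the second diverges.

The two objectives differ in two ways. Joint-embedding predicts in a latent space, and it also learns that space. We separate these effects in order to determine how far $\alpha_{\rm RC}$ can be improved.

### 1.1 The frozen-target approach

Many methods predict features $\varphi(x)$ that stay fixed during training. Examples are hand-designed descriptors [2], random networks [3] and pretrained teachers [4]. Such targets cannot collapse, and Li et al. [4] report that modest frozen teachers can train excellent students. One might therefore hope that a well-chosen nonlinear $\varphi$ suppresses high-variance noise without being told where that noise lies.

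### 1.2 Contributions

We work in a Gaussian instance of the high-noise regime of [1], with linear decoders.

1. For linear encoders, we construct targets that beat $\alpha_{\rm RC}$ with no knowledge of the principal directions. Their thresholds $\alpha_{\rm RC}=\alpha_0>\alpha_1>\cdots$ reach $\alpha_{\rm JE}$ in finitely many steps.
2. We prove a matching bound over all targets. Between $\alpha_J$ and $\alpha_{J-1}$, the best possible margin is $\Theta(d^{-(J+1)})$ (Theorem 2).
3. For unrestricted encoders, no frozen target improves on $\alpha_{\rm RC}$ (Theorem 3), whereas joint-embedding keeps its threshold.
4. The number of examples a teacher needs to break this barrier is of order $d$ (Theorem 3 and Proposition 4).

## 2 Background

**Comparisons between the two paradigms.** The bias of reconstruction toward high-variance directions is studied in [5], and its contrast with latent prediction in deep linear networks in [6]. Kamai et al. [7] carry the comparison of [1] over to multimodal data. These works analyze specified objectives. To our knowledge, no earlier result bounds the alignment requirement over all targets.

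**Rotation-invariant methods in high dimension.** Averaging over an unknown rotation is a classical route to lower bounds [8]. Smooth rotation-invariant kernels behave linearly at proportional sample sizes [9], and kernel regression gains one polynomial degree for each factor of $d$ in sample size [10]. Theorem 2 also involves powers of $d$, but it concerns which directions a population objective selects. Our targets need not be smooth and may be tuned to $d$. This matters, because the optimal ones cancel their own leading linear term.

**Borrowed tools.** We use the interpolation argument behind the extremality of Chebyshev polynomials [11] and the integration by parts behind the van Trees inequality [12]. The Hermite analysis of nonlinear joint-embedding is known; see [13].

## 3 Closed-Form Solution for a Frozen Target

Let $x\in\mathbb R^d$ be a sample and $y=\tau(x)$ an augmented view. A *target* is a measurable map $\varphi$, not almost everywhere constant, from $\mathbb R^d$ to a separable real Hilbert space. For an encoder $f:\mathbb R^d\to\mathbb R^k$ with square-integrable outputs and an affine decoder $(D,b)$, consider

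$$\min_{f,D,b}\ \mathbb E\,\|\varphi(x)-b-Df(y)\|^2. \tag{SSL-FT}$$

Reconstruction is the case $\varphi(x)=x$. Write $\operatorname{Var}\varphi=\mathbb E\|\varphi(x)-\mathbb E\varphi(x)\|^2$. The *gain* $V(f)$ is $\operatorname{Var}\varphi$ minus the loss of $f$ with its best decoder. Let $\Pi_f$ be the $L^2$ projection onto the span of the centered coordinates of $f(y)$. The following is reduced-rank regression [14] in operator form.

**Proposition 1.** *For centered $h\in L^2$, let $Ah=\mathbb E[\varphi(x)h(y)]$. Then $V(f)=\operatorname{tr}(A^*A\,\Pi_f)$. The largest gain $V^\star$ over all encoders is the sum of the $k$ largest eigenvalues of $A^*A$. If $f$ is optimal and $\Pi_f$ has rank $k$, then its range is spanned by corresponding eigenfunctions.*

## 4 Alignment Requirements of Frozen Targets

### 4.1 Data, Augmentation and Admissible Targets

Fix $k\ge1$, $0<\sigma^2<\lambda$ and $\delta\in(0,1)$. The data are

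$$x=Qu,\qquad u=\Lambda^{1/2}g,\qquad g\sim\mathcal N(0,I_d),$$

where $Q$ is orthogonal and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$. The *important components* have $\lambda_1=\dots=\lambda_k=\sigma^2$. The *noise components* $j>k$ have variances in $(\sigma^2,\lambda]$, the largest being $\lambda$. As $d\to\infty$, we assume that their empirical distribution converges to a law with support $[\sigma^2,\lambda]$. Evenly spaced variances are an example.

**Augmentation.** As in [1], $\tau(x)=x+\theta+\alpha\gamma$, where $\gamma$ is a fresh copy of the noise part of $x$. The vector $\theta$ is isotropic Gaussian on the important subspace, with variance $\sigma^2(1/\delta-1)$. Let $z$ be $Q^\top y$ with each coordinate scaled to unit variance. The pairs $(g_j,z_j)$ are independent, with squared correlations

$$\omega_j=\delta\quad(j\le k),\qquad \omega_j=\omega:=\frac1{1+\alpha^2}\quad(j>k).$$

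The desired encoder is $E^\star:y\mapsto(z_1,\dots,z_k)$, up to an invertible map. The thresholds of [1] become

$$1+\alpha_{\rm JE}^2=\frac1\delta,\qquad 1+\alpha_{\rm RC}^2=\frac{\lambda}{\delta\sigma^2}.$$

We fix $\alpha>\alpha_{\rm JE}$ throughout, so that $\omega<\delta$.

**Admissible targets.** A target may depend on $d,k,\Lambda,\delta$ and $\alpha$, but not on $Q$. We require only that $\sup_Q\mathbb E\|\varphi(x)\|^2<\infty$. All asymptotics are as $d\to\infty$ and are uniform over targets.

### 4.2 Linear Encoders Trade Margin for Alignment

Call a linear encoder *deficient* if it annihilates a nonzero vector of the important subspace. The best margin that a frozen target can guarantee is

$$\mathfrak m_d(\alpha)=\sup_\varphi\ \inf_Q\ \frac{V(E^\star)-\sup_{E\text{ deficient}}V(E)}{\operatorname{Var}\varphi}.$$

This is the relative penalty for dropping an important feature. Put $\beta=\arcsin(\sigma/\sqrt\lambda)$ and $\alpha_{-1}=\infty$. For $J\ge0$, define $\alpha_J$ by

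$$1+\alpha_J^2=\frac{1}{\delta\,\sin^2\big(\min\{(2J+1)\beta,\ \pi/2\}\big)}.$$

Then $\alpha_0=\alpha_{\rm RC}$, and $\alpha_J=\alpha_{\rm JE}$ once $J\ge J^\star:=\lceil\pi/(4\beta)-1/2\rceil$.

**Theorem 2 (Linear encoders).** *If $0\le J\le J^\star$ and $\alpha_J<\alpha<\alpha_{J-1}$, then*

$$\mathfrak m_d(\alpha)=\Theta\big(d^{-(J+1)}\big).$$

*This order is attained by $\varphi(x)=x\,H(\|x\|^2)$, for an explicit polynomial $H$ of degree $J$. With this target, $E^\star$ is the unique optimal linear encoder, up to an invertible map, for every $Q$.*

For example, when $\lambda\ge4\sigma^2$, the first step is achieved by

$$\varphi(x)=x\,\big(\|x\|^2-\operatorname{tr}\Lambda-\tfrac32\lambda\big).$$

The factor $H(\|x\|^2)$ reweights each principal direction by a polynomial in its variance, and a Chebyshev polynomial is the best choice. However, a single direction has only a $1/d$ share in the variance of $\|x\|^2$, so each degree costs a factor of $d$. The theorem shows that no other target avoids this cost.

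**Remark.** Some spread in the noise spectrum is necessary. If every noise variance equals $\lambda$, then $x(\|x\|^2-\operatorname{tr}\Lambda-2\lambda)$ is uncorrelated with every noise coordinate, at any $\alpha$.

### 4.3 Nonlinear Encoders Cannot Beat the Reconstruction Threshold

Now let $f$ be unrestricted. We measure its quality by

$$S(f)=\min_{v\in\mathbb R^k,\ \|v\|=1}\Big\|\Pi_f\sum_{i\le k}v_iz_i\Big\|_2^2\in[0,1].$$

In its worst important direction, the best linear probe on $f$ has $R^2=\delta S(f)$, compared with $\delta$ for $E^\star$. In particular, $S(f)=1$ exactly when $f$ is an invertible affine function of $E^\star$.

We also allow the target to be fitted. A *teacher* receives a set $\mathcal D$ of $n$ independent examples. Each consists of a sample, two independent views of it, and the noisy label $(g_1,\dots,g_k)+\mathcal N(0,I_k)$. By any measurable procedure, the teacher outputs a target scaled so that $\sup_Q\mathbb E\|\varphi(x)\|^2\le1$. The student then solves (SSL-FT) on the population.

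**Theorem 3 (Unrestricted encoders).** *Let $\alpha<\alpha_{\rm RC}$ and $\rho=(1+\alpha^2)/(1+\alpha_{\rm RC}^2)<1$.*

- *(a) For every target there is a $Q$ at which every optimal encoder satisfies*
$$S(f)\le V(E^\star)/V^\star\le\rho+o(1).$$
- *(b) Let $Q$ be uniformly random and $n=o(d)$. For every teacher and every measurable choice of optimal encoder,*
$$\mathbb E_{Q,\mathcal D}\Big[S(f)\,\mathbf 1\{V^\star\ge e^{-d^{1/3}}\}\Big]\le\rho+o(1).$$

Part (a) has no condition on margins. Part (b), which includes $n=0$, bounds the average over orientations. It excludes only cases where the best student explains an almost exponentially small part of the target. At fixed $\alpha$, the ratio $\rho$ tends to zero as the noise grows.

### 4.4 Comparison of Frozen and Learned Targets

The next facts are standard. They show that both thresholds in Theorem 3 are sharp.

**Proposition 4.** *With unrestricted encoders:*

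- *the target $\varphi(x)=x$ gives $S(f)=1$ when $\alpha>\alpha_{\rm RC}$;*
- *joint-embedding with centered, whitened outputs gives $S(f)=1$ when $\alpha>\alpha_{\rm JE}$;*
- *if $n/d\to\infty$ and $\alpha>\alpha_{\rm JE}$, the teacher that whitens $x$ by its sample covariance gives $S(f)\to1$ in probability, with $V^\star$ of order $1/d$ after scaling.*

> **Key takeaway.** In this model, robustness to strong noise comes from fitting the latent space to the data. A target chosen without knowledge of the principal directions helps a linear encoder only through a rapidly vanishing margin, and does not lower the threshold of an unrestricted encoder.

## 5 A Worked Instance

Take $\lambda/\sigma^2=100$ and $\delta=1/2$, so that $\alpha_{\rm RC}^2=199$ and $\alpha_{\rm JE}^2=1$. Theorem 2 gives the following values for linear encoders.

| Degree of the target | 1 | 3 | 5 | 7 | 17 |
|---|---|---|---|---|---|
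| Threshold on $\alpha^2$ | 199 | 21.8 | 7.7 | 3.8 | 1 |
| Best margin just above it | $d^{-1}$ | $d^{-2}$ | $d^{-3}$ | $d^{-4}$ | $d^{-9}$ |

Now take $\alpha^2=3$ and unrestricted encoders. Joint-embedding recovers $E^\star$ exactly. Every frozen target, at some orientation, has $S(f)\le0.02+o(1)$.

## 6 Conclusion

We have determined how far the reconstruction threshold of [1] can be lowered by changing the target, for both linear and unrestricted encoders. The results are consistent with the success of frozen targets in practice, which encode prior knowledge [2] or are trained on large datasets [4].

Our analysis assumes Gaussian data, an affine decoder and a population objective for the student. It does not cover nonlinear decoders, or targets attached to the student's own finite training set, such as sample indices [15].

## References

[1] H. Van Assel, M. Ibrahim, T. Biancalani, A. Regev, R. Balestriero. Joint-embedding vs reconstruction: provable benefits of latent space prediction for self-supervised learning. arXiv:2505.12477, 2025.

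[2] C. Wei et al. Masked feature prediction for self-supervised visual pre-training. CVPR, 2022.

[3] F. Sarnthein, G. Bachmann, S. Anagnostidis, T. Hofmann. Random teachers are good teachers. ICML, 2023.

[4] X. Li et al. Rethinking JEPA: compute-efficient video SSL with frozen teachers. arXiv:2509.24317, 2025.

[5] R. Balestriero, Y. LeCun. How learning by reconstruction produces uninformative features for perception. ICML, 2024.

[6] E. Littwin et al. How JEPA avoids noisy features: the implicit bias of deep linear self distillation networks. NeurIPS, 2024.

[7] I. Kamai, H. Van Assel, A. Regev, H. B. Perets, R. Balestriero. When to align, when to predict: a phase diagram for multimodal learning. arXiv:2606.11190, 2026.

[8] A. Ng. Feature selection, L1 vs. L2 regularization, and rotational invariance. ICML, 2004.

[9] N. El Karoui. The spectrum of kernel random matrices. Annals of Statistics, 2010.

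[10] B. Ghorbani, S. Mei, T. Misiakiewicz, A. Montanari. Linearized two-layers neural networks in high dimension. Annals of Statistics, 2021.

[11] T. Rivlin. *Chebyshev Polynomials*. Wiley, 1990.

[12] R. Gill, B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. Bernoulli, 1995.

[13] D. Klindt, Y. LeCun, R. Balestriero. When does LeJEPA learn a world model? arXiv:2605.26379, 2026.

[14] A. Izenman. Reduced-rank regression for the multivariate linear model. Journal of Multivariate Analysis, 1975.

[15] R. Balestriero. Unsupervised learning on a DIET. arXiv, 2023.

[16] K. Atkinson, W. Han. *Spherical Harmonics and Approximations on the Unit Sphere*. Springer, 2012.

[17] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

---

**Outline of the appendix.**

- A.1 proves Proposition 1.
- A.2 constructs the targets of Theorem 2.
- A.3 shows that every target acts approximately as a polynomial in the variances.
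- A.4 deduces the converse in Theorem 2.
- A.5 proves Theorem 3.
- A.6 proves Proposition 4.

## A Proofs

Constants $C$ depend only on $k,\sigma,\lambda,\delta,\alpha$ and fixed degrees, and $d$ is large. We write $\|\cdot\|_p$ for $L^p$ norms and regard features as functions of $z$.

Let $Th(g)=\mathbb E[h(z)\mid g]$. By Mehler's formula, $T$ multiplies the Hermite polynomial of multi-degree $a$ by $\prod_j\omega_j^{a_j/2}$. Set

$$F_j=\lambda_j^{-1/2}\,\mathbb E[\varphi(x)g_j],\qquad\text{so that}\qquad Az_j=\sqrt{\omega_j\lambda_j}\,F_j. \tag{1}$$

The encoder $(z_j)_{j\in I}$ therefore has gain $\sum_{j\in I}\omega_j\lambda_j\|F_j\|^2$.

### A.1 Proof of Proposition 1

Let $(h_a)$ be an orthonormal basis of the range of $\Pi_f$. The best affine prediction is $\mathbb E\varphi+\sum_a(Ah_a)h_a$, so $V(f)=\sum_a\|Ah_a\|^2$. Bessel's inequality gives $\operatorname{tr}A^*A\le\operatorname{Var}\varphi$. Ky Fan's maximum principle and its equality case finish the proof. ∎

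### A.2 Proof of Theorem 2: Construction

**Realizing a polynomial.** Let $p(t)=\sum_{r\le J}p_rt^r$. Define polynomials $B_r$ by

$$\sum_{r\ge0}B_r(w)\frac{s^r}{r!}=\frac{e^{sw}}{\mathbb E e^{s\|x\|^2}}.$$

They do not depend on $Q$. They satisfy $B_r'=rB_{r-1}$ and $\mathbb EB_r(\|x\|^2)=\mathbf 1\{r=0\}$. Put $H=\sum_rp_rB_r/(2^rr!)$ and $\varphi(x)=xH(\|x\|^2)$.

With $H$ evaluated at $\|x\|^2$, Gaussian integration by parts gives $\mathbb E[g_j^2H]=\mathbb EH+2\lambda_j\mathbb E[g_j^2H']$. Iterating,

$$\mathbb E[g_j^2H]=\sum_r(2\lambda_j)^r\,\mathbb EH^{(r)}=p(\lambda_j).$$

By symmetry, $\mathbb E[g_ig_jH]=0$ for $i\ne j$. Hence $F_j=p(\lambda_j)Qe_j$. On linear features, $A^*A$ is thus diagonal with entries $\omega_j\lambda_jp(\lambda_j)^2$.

**Size of the target.** Each cumulant of $\|x\|^2$ is $O(d)$, and each $L^p$ norm of $\|x\|^2-\operatorname{tr}\Lambda$ is $O(\sqrt d)$. The polynomial $B_r$ is a combination of products of $w-\operatorname{tr}\Lambda$ and cumulants of order at least two, with total order $r$. So $\|B_r(\|x\|^2)\|_4=O(d^{r/2})$, and $\operatorname{Var}\varphi=O(d^{J+1})$.

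**Choice of the polynomial.** Let $\ell=2J+1$, $\beta'=\min\{\beta,\pi/(2\ell)\}$ and $\lambda'=\sigma^2/\sin^2\beta'\ge\lambda$. The identity

$$\sqrt t\,p(t)=\sin\big(\ell\arcsin\sqrt{t/\lambda'}\big)$$

defines a polynomial $p$ of degree $J$. The important diagonal entries then equal $\mu=\delta\sin^2(\ell\beta')$, and the noise entries are at most $\omega$. The condition $\alpha>\alpha_J$ says that $\mu>\omega$, so $E^\star$ is the unique optimum.

For a deficient $E$, the projection $\Pi_E$ has trace at most $k$, and its first $k$ diagonal entries sum to at most $k-1$. Thus $V(E)\le(k-1)\mu+\omega$. The margin is at least $(\mu-\omega)/\operatorname{Var}\varphi\ge d^{-(J+1)}/C$. ∎

### A.3 Every Target Acts as a Polynomial

**Lemma 5.** *Fix $b\in\{1,2\}$ and $r\ge0$. Let $G$ be a $d\times b$ standard Gaussian matrix with rows $\mathbf g_j\in\mathbb R^b$, and let $W=G^\top\Lambda G$. For every Hilbert-valued $q$ with $q(W)\in L^{3/2}$, there are $b\times b$ arrays $M_0,\dots,M_r$, with $M_0$ diagonal, such that for all $j$,*

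$$\Big\|\mathbb E[q(W)\,\mathbf g_j\mathbf g_j^\top]-\sum_{i\le r}\lambda_j^iM_i\Big\|\le Cd^{-(r+1)/2}\|q(W)\|_{3/2}.$$

*Proof.* First let $q$ be smooth, with compact support in the positive definite cone.

**Expansion.** Let $U_{as}=e_ae_s^\top+e_se_a^\top$. Integration by parts in $G_{ja}$ gives

$$\mathbb E[q\,G_{ja}G_{jc}]=\mathbf 1\{a=c\}\,\mathbb Eq+\lambda_j\sum_s\mathbb E[(\partial_{U_{as}}q)\,G_{js}G_{jc}].$$

Apply this $r+1$ times. The entries of $M_i$ are fixed combinations of expected $i$-th derivatives of $q$, and do not depend on $j$. The remainder is $\lambda_j^{r+1}$ times a bounded number of terms $\mathbb E[G_{js}G_{jc}\,\partial^{r+1}q]$.

**Each derivative gains $d^{-1/2}$.** Let $Y=(G^\top G-dI)/\sqrt d$ and $Z=dW^{-1}$. Call a polynomial in $d^{-1/2}$ and the entries of $Y,Z,\mathbf g_j$ a *weight* if its coefficients do not depend on $d$.

Every weight has bounded moments as $d\to\infty$. For $Z$, this holds because $W\succeq\sigma^2G^\top G$ and the diagonal entries of $(G^\top G)^{-1}$ are inverse $\chi^2_{d-b+1}$ variables.

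For a fixed symmetric $U$, consider the vector field $X(G)=\frac12GW^{-1}U$. The derivative of $W$ along $X$ is $U$, and direct differentiation gives $\operatorname{div}X=\frac{d-b-1}2\operatorname{tr}(W^{-1}U)$. For a weight $\Xi$, integration by parts along $X$ yields

$$\mathbb E[\Xi\,\partial_Uq]=\mathbb E\Big[q\cdot\Big(\frac{\Xi}{2\sqrt d}\operatorname{tr}\big((Y+\tfrac{b+1}{\sqrt d}I)ZU\big)-\partial_X\Xi\Big)\Big].$$

Writing $\operatorname{sym}$ for the symmetric part, we have

$$\partial_XY=\tfrac1{\sqrt d}\operatorname{sym}\big((I+\tfrac Y{\sqrt d})ZU\big),\qquad \partial_XZ=-\tfrac1dZUZ,\qquad \partial_X\mathbf g_j=\tfrac1{2d}UZ\mathbf g_j.$$

So $\mathbb E[\Xi\,\partial_Uq]=d^{-1/2}\mathbb E[\Xi'q]$ for another weight $\Xi'$. Iteration and Hölder's inequality give

$$\|\mathbb E[\Xi\,\partial^iq]\|\le Cd^{-i/2}\|q(W)\|_{3/2}.$$

This bounds the remainder. It also shows that each $M_i$ is continuous in $q\in L^{3/2}$, so the general case follows by density. ∎

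From now on, $\mathbb E_Q$ denotes the average over Haar measure.

**Lemma 6.** *Subtract a constant from $\varphi$ so that $\mathbb E_Q\mathbb E\varphi=0$, and scale it so that $\mathbb E_Q\mathbb E\|\varphi\|^2=1$. Let $a_j=\mathbb E_Q\|F_j\|^2$. Then $\mathbb E_Q\operatorname{Var}\varphi\ge1/2$ and $a_j\le C/d$. Moreover, for each fixed $L\ge0$ there is a real polynomial $R$ of degree at most $2L$ such that, for all $j$,*

$$|a_j-R(\lambda_j)|\le C\big(\sqrt{a_j\varepsilon}+\varepsilon\big),\qquad \varepsilon=d^{-(L+2)}.$$

*Proof.* **Harmonic decomposition.** On each sphere, write $\varphi=\sum_{s\ge0}\varphi_s$ in spherical harmonics. Let $N(r)^2$ be the mean of $\|\varphi\|^2$ on the sphere of radius $r$, so that $\mathbb EN(\|u\|)^2=1$. Let $u'=\Lambda^{1/2}g'$ be an independent copy of $u$, and let $c$ be the cosine of the angle between $u$ and $u'$.

The Funk–Hecke formula [16] gives

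$$K(u,u'):=\mathbb E_Q\langle\varphi(Qu),\varphi(Qu')\rangle=\sum_s\kappa_s(\|u\|,\|u'\|)\,P_s(c).$$

Here $\kappa_s(r,r')$ is the mean of $\langle\varphi_s(re),\varphi_s(r'e)\rangle$ over unit vectors $e$, and $P_s$ is the Gegenbauer polynomial with $P_s(1)=1$. By Cauchy–Schwarz, $\sum_s|\kappa_s(r,r')|\le N(r)N(r')$.

Laplace's representation [16] states that $P_s(c)=\mathbb E(c+\mathrm i\sqrt{1-c^2}\,\zeta)^s$, where $\zeta$ is a coordinate of a uniform point on $S^{d-2}$. The integrand has modulus at most one, so $|P_s(c)|\le c^2+1/(d-1)$ for $s\ge2$.

Let $K_2$ be the part of $K$ with $s\ge2$. Since $\|c^2\|_6=O(1/d)$ and $u,u'$ are independent, Hölder's inequality gives

$$\|K_2\|_{3/2}\le C/d. \tag{2}$$

**Variance.** We have $\mathbb E_Q\|\mathbb E\varphi\|^2=\mathbb EK$. The term $s=0$ vanishes by centering, and the term $s=1$ by symmetry. By (2), $\mathbb E_Q\operatorname{Var}\varphi\ge1-C/d$.

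**Degree one.** We also have $\lambda_ja_j=\mathbb E[g_jg_j'K]$, and the term $s=0$ contributes nothing. Write $a_j=a_j'+a_j''$ for the contributions of $s=1$ and $s\ge2$. Both are nonnegative, being the same quantity for the targets $\varphi_1$ and $\sum_{s\ge2}\varphi_s$.

Let $q(r^2)$ be the function $e\mapsto\varphi_1(re)/r$, viewed as an element of the vector-valued $L^2$ space of the unit sphere. The term $s=1$ of $K$ equals $\langle q(\|u\|^2),q(\|u'\|^2)\rangle\,\langle u,u'\rangle$. By sign symmetry and Hölder's inequality,

$$a_j'=\big\|\mathbb E[g_j^2\,q(\|u\|^2)]\big\|^2,\qquad \|q(\|u\|^2)\|_{3/2}\le\big\|\,\|u\|^{-1}\big\|_6\le Cd^{-1/2}.$$

Together with (2), this gives $a_j\le C/d$.

Apply Lemma 5 with $b=1$ and $r=L$. It gives a Hilbert-valued polynomial $p$ of degree at most $L$ with

$$\big|\sqrt{a_j'}-\|p(\lambda_j)\|\big|\le C\sqrt\varepsilon.$$

**Higher degrees.** The kernel $K_2$ is a function of the Gram matrix of $(u,u')$. Apply Lemma 5 to it with $b=2$ and $r=2L+1$, and take the off-diagonal entry. By (2), $\lambda_ja_j''$ is within $C\varepsilon$ of a polynomial in $\lambda_j$ of degree at most $2L+1$. This polynomial has no constant term, because $M_0$ is diagonal.

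Dividing by $\lambda_j\ge\sigma^2$ gives $|a_j''-P(\lambda_j)|\le C\varepsilon$ with $\deg P\le2L$. Take $R=\|p\|^2+P$. ∎

### A.4 Proof of Theorem 2: Converse

Suppose that $\varphi$ has margin at least $\mathfrak m>0$ for every $Q$. Normalize it as in Lemma 6, which leaves the margin unchanged.

Replacing $z_1$ by a noise coordinate $z_j$ makes $E^\star$ deficient. Averaging the resulting inequality over $Q$ gives

$$\delta\sigma^2a_1-\omega\lambda_ja_j\ge\mathfrak m/2\qquad(j>k). \tag{3}$$

In particular, $\mathfrak m\le Ca_1\le C/d$, which settles $J=0$.

**Interpolation.** Let $J\ge1$, $L=J-1$ and $\ell=2L+1$. Since $\alpha_{\rm JE}<\alpha<\alpha_L$, we have $\ell\beta<\pi/2$ and $\omega>\delta\sin^2(\ell\beta)$. The nodes

$$t_i=\lambda\sin^2\frac{i\pi}{2\ell},\qquad i=1,\dots,\ell,$$

therefore lie in $(\sigma^2,\lambda]$. Every polynomial $R$ of degree at most $2L$ satisfies $R(\sigma^2)=\sum_ic_iR(t_i)$, where the Lagrange coefficient $c_i$ has sign $(-1)^{i-1}$.

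The polynomial $t^{-1}\sin^2(\ell\arcsin\sqrt{t/\lambda})$ has degree $2L$. It equals $1/t_i$ at odd nodes and zero at even nodes. Hence

$$\sum_{i\text{ odd}}\frac{c_i}{t_i}=\frac{\sin^2(\ell\beta)}{\sigma^2}. \tag{4}$$

**Conclusion.** By the assumption on the spectrum, there are noise indices $j_i$ with $\lambda_{j_i}\to t_i$. The Lagrange coefficients $\tilde c_i$ for these nodes converge to $c_i$.

Apply the interpolation formula to the polynomial $R$ of Lemma 6. Discard the even terms, using $a_{j_i}\ge0$. Since (3) gives $a_j\le Ca_1$ for all $j>k$, we obtain

$$a_1\le\sum_{i\text{ odd}}\tilde c_i\,a_{j_i}+C(\sqrt{a_1\varepsilon}+\varepsilon).$$

By (3) and (4), it follows that

$$a_1\le\Big(\frac{\delta\sin^2(\ell\beta)}{\omega}+o(1)\Big)a_1+C(\sqrt{a_1\varepsilon}+\varepsilon).$$

The coefficient in parentheses tends to a constant less than one. So $a_1\le C\varepsilon$, and $\mathfrak m\le Cd^{-(J+1)}$. ∎

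### A.5 Proof of Theorem 3

**From gains to probes.** Every optimal encoder satisfies

$$S(f)\,V^\star\le V(E^\star). \tag{5}$$

If $\Pi_f$ has rank below $k$, then $S(f)=0$. Otherwise, let $h_1,\dots,h_k$ be the orthonormal eigenfunctions of Proposition 1, with eigenvalues $\mu_a$. Then $V(E^\star)\ge\sum_a\mu_a\|\Pi_{E^\star}h_a\|_2^2$. Each squared norm is at least $S(f)$, which is the least squared singular value of the square matrix $(\langle h_a,z_i\rangle)_{a,i\le k}$. This proves (5).

Also $V^\star>0$, because $\varphi$ is nonconstant and $T$ annihilates no Hermite polynomial.

**Cubic features are controlled by $V^\star$.** For a centered polynomial $\pi$ of degree at most three,

$$\|\mathbb E[\varphi(x)\pi(g)]\|=\|AT^{-1}\pi\|\le\omega^{-3/2}\sqrt{V^\star}\,\|\pi\|_2. \tag{6}$$

This is where nonlinear encoders are used. Taking $\pi$ linear gives

$$\|F_i\|^2\le CV^\star,\qquad \sum_j\langle F_i,F_j\rangle^2\le C(V^\star)^2. \tag{7}$$

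**A rotation identity.** Fix $i\ne j$. Let $R_t$ rotate $e_i$ toward $e_j$ by the angle $t$. A dot denotes the derivative along $QR_t$ at $t=0$, with the target held fixed.

For a polynomial $\pi$, change variables in $\mathbb E[\varphi(QR_tu)\pi(g)]$ so that the rotation acts on $\pi$ and on the Gaussian density. Its derivative is then $\mathbb E[\varphi(Qu)\,\mathcal L\pi(g)]$, where

$$\mathcal L=\sqrt{\lambda_i/\lambda_j}\;g_i(g_j-\partial_j)-\sqrt{\lambda_j/\lambda_i}\;g_j(g_i-\partial_i).$$

Only square-integrability of $\varphi$ is needed here. Note that $\mathcal L\pi$ is centered.

Put $F_{ij}=\mathbb E[\varphi(x)g_i(g_j^2-1)]/(\sqrt{\lambda_i}\,\lambda_j)$. Applying $\mathcal L$ to $g_i$ and $g_j$ gives

$$\dot F_i=F_j+(\lambda_i-\lambda_j)F_{ji},\qquad \dot F_j=-F_i+(\lambda_i-\lambda_j)F_{ij}.$$

Consequently,

$$\frac{d}{dt}\langle F_i,F_j\rangle=\|F_j\|^2-\|F_i\|^2+\mathcal E_{ij}, \tag{8}$$

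where $\mathcal E_{ij}=(\lambda_i-\lambda_j)\big(\langle F_i,F_{ij}\rangle+\langle F_j,F_{ji}\rangle\big)$.

**Averaging the cubic terms.** Fix a small $\Delta>0$ and let $I_0=\{1,\dots,k\}$. Choose disjoint sets $I_1,I_2$ of noise indices, each of size $m\ge c_\Delta d$ with $c_\Delta>0$. Their variances are to lie within $\Delta$ of $\sigma^2$ and of $\lambda$, respectively.

On $I_0\times I_1$, (6) gives $|\mathcal E_{ij}|\le C\Delta V^\star$.

On $I_1\times I_2$, we use orthogonality. For fixed $i$, the polynomials $g_i(g_j^2-1)$ are orthogonal, so (6) gives

$$\Big\|\frac1m\sum_{j\in I_2}(\lambda_i-\lambda_j)F_{ij}\Big\|\le C\sqrt{V^\star/m}.$$

The same holds with the two sets exchanged. The average of $\mathcal E_{ij}$ over $I_1\times I_2$ is therefore at most $CV^\star/\sqrt m$ in absolute value.

**a) Fixed targets.** The left side of (8) has Haar mean zero. Average (8) over $I_0\times I_1$ and over $I_1\times I_2$, and add the results:

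$$\frac1k\sum_{i\in I_0}\mathbb E_Q\|F_i\|^2\le\frac1m\sum_{j\in I_2}\mathbb E_Q\|F_j\|^2+C(\Delta+m^{-1/2})\,\mathbb E_QV^\star. \tag{9}$$

Every $k$-subset of $I_2$ defines an encoder with gain at most $V^\star$. Averaging over these subsets and using (1),

$$\frac{k\omega(\lambda-\Delta)}m\sum_{j\in I_2}\|F_j\|^2\le V^\star,\qquad V(E^\star)=\delta\sigma^2\sum_{i\in I_0}\|F_i\|^2. \tag{10}$$

Combine (9) and (10), and let $d\to\infty$ and then $\Delta\to0$. Since $\rho=\delta\sigma^2/(\omega\lambda)$, we obtain

$$\mathbb E_QV(E^\star)\le(\rho+o(1))\,\mathbb E_QV^\star.$$

The same inequality holds at some $Q$, and (5) proves (a).

**b) Teachers.** We repeat the argument with the weight $\psi=1/(V^\star+\eta)$, where $\eta=e^{-2d^{1/3}}$. Two additional derivatives must be controlled.

*Derivative of the weight.* Split a centered polynomial feature $h$ at Hermite degree $r$. Both $\mathcal L$ and $T^{-1}\mathcal LT$ are quadratic expressions, with bounded coefficients, in the Hermite raising and lowering operators of coordinates $i$ and $j$. Each shifts degrees by at most two and has norm at most $C(s+1)$ on degree $s$. Therefore

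$$\|\dot Ah_{\le r}\|=\|A\,T^{-1}\mathcal LTh_{\le r}\|\le C(r+1)\sqrt{V^\star}\,\|h\|_2.$$

For the remaining part, the scaling of the target gives

$$\|\dot Ah_{>r}\|\le\|\mathcal LTh_{>r}\|_2\le C\sup_{s>r}(s+1)\delta^{s/2}\,\|h\|_2.$$

Take $r$ to be a large multiple of $\log(1/\eta)$. Then $\|\dot A\|_{\rm op}\le Cd^{1/3}(\sqrt{V^\star}+\sqrt\eta)$ at every $Q$. Since polynomials are dense and $V^\star\le1$, the operator $A$ is Lipschitz along the rotation.

The quantity $\sqrt{V^\star}$ is a norm of $A$, bounded by $\sqrt k\,\|A\|_{\rm op}$. So $\psi$ is also Lipschitz along the rotation, and $|\dot\psi|\le Cd^{1/3}\psi$ almost everywhere.

*Derivative of the likelihood.* Let $s_{ij}$ be the derivative along $QR_t$ of the log-likelihood of $\mathcal D$. In the basis $Q$, one example is a centered Gaussian vector with independent blocks, one for each coordinate. Each block has size at most four, and its covariance eigenvalues are bounded above and away from zero.

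The score of one example is thus a bilinear form in blocks $i$ and $j$ with bounded coefficients. It has mean zero and bounded variance, so $\mathbb Es_{ij}^2\le Cn$.

*Integration by parts.* Let $\xi_{ij}=s_{ij}+\dot\psi/\psi$, so that $\mathbb E\xi_{ij}^2\le C(n+d^{2/3})$. Expectations are now over $(Q,\mathcal D)$. For each fixed $\mathcal D$, apply invariance of Haar measure to the likelihood times $\psi\langle F_i,F_j\rangle$. Integrating over $\mathcal D$ and using (8) gives

$$\mathbb E\big[\psi(\|F_i\|^2-\|F_j\|^2)\big]=\mathbb E[\psi\,\mathcal E_{ij}]+\mathbb E[\psi\,\xi_{ij}\langle F_i,F_j\rangle].$$

We have $\psi V^\star\le1$. For $I\in\{I_1,I_2\}$ and $i\notin I$, (7) and Cauchy–Schwarz therefore give

$$\Big|\frac1m\sum_{j\in I}\mathbb E[\psi\,\xi_{ij}\langle F_i,F_j\rangle]\Big|\le\frac Cm\,\mathbb E\Big(\sum_{j\in I}\xi_{ij}^2\Big)^{1/2}\le C\sqrt{\frac{n+d^{2/3}}m}=o(1).$$

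Hence (9) holds with $\psi$ inside each expectation and with total error $C\Delta+o(1)$. By (10), and letting $\Delta\to0$, we get $\mathbb E[\psi V(E^\star)]\le\rho+o(1)$.

**Conclusion.** On the event $V^\star\ge\sqrt\eta$, (5) gives $S(f)\le(1+\sqrt\eta)\,\psi V(E^\star)$. Taking expectations proves (b). ∎

### A.6 Proof of Proposition 4

**Reconstruction.** Let $\Omega=\operatorname{diag}(\omega_j)$. For a linear target, $\mathbb E[\varphi(x)\mid z]$ is linear, so $A$ vanishes on Hermite degrees above one. For $\varphi(x)=x$, the restriction of $A^*A$ to linear features is $\Omega\Lambda$. Its first $k$ entries are strictly the largest when $\delta\sigma^2>\omega\lambda$, that is, when $\alpha>\alpha_{\rm RC}$.

**Joint-embedding.** Under centering and whitening, minimizing the distance between views is the same as maximizing $\operatorname{tr}(T^*T\,\Pi_f)$. The eigenvalue of each of $z_1,\dots,z_k$ is $\delta$. Every other nonconstant Hermite polynomial has eigenvalue at most $\max(\omega,\delta^2)<\delta$.

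**Whitening teacher.** Let $\widehat\Sigma$ be the sample second-moment matrix of the $n$ vectors $g$. Before scaling, the whitening target gives $A^*A=\Omega^{1/2}\widehat\Sigma^{-1}\Omega^{1/2}$ on linear features. For $n\ge d$, we have $\|\widehat\Sigma-I\|_{\rm op}=O_P(\sqrt{d/n})$ [17, Section 4.6].

The gap $\delta-\omega>0$ then forces the top $k$-dimensional eigenspace to converge to the span of $z_1,\dots,z_k$. With probability tending to one, the unscaled gain is $k\delta+o(1)$ and $\sup_Q\mathbb E\|\varphi(x)\|^2=\Theta(d)$. After scaling, $V^\star$ is therefore of order $1/d$. ∎
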